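\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\RE{\mathbb{R}}
\newcommand\rd{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Closed orbits and the delay horizon \\ of a gain-scheduled observer-based predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask how large a delay can be compensated by one copy of a plant with a delayed output injection, without sub-predictors. The gain may depend on the motion being followed. We assume that the motions form a compact invariant set of a finite-dimensional $C^1$ flow, and that the linearized plant is observable along them. Convergence is understood to be local and uniformly exponential. We prove that every delay can be compensated if and only if there is no equilibrium or periodic motion along which the linearized plant is exponentially unstable. If there are such orbits, the delays that can be compensated lie in a set of finite measure. Compensation then first fails at the least value, over these orbits, of the period plus the $e$-folding time, up to factors that depend only on the dimensions and up to the length of the observability window.
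\end{abstract}

\section{Introduction}

An epidemic grows exponentially, and both the measurements and the interventions are late. This combination is usually a hard one for control. Even for the scalar plant $\dot x=\lambda x+u$ with $\lambda>0$, a copy of the plant corrected through a constant gain compensates a delay $h$ only if $\lambda h<1$. Yet Mondi\'e and Casta\~nos~\cite{mc} compensate a ten-day delay in a SIR model with a single copy. Their injection is logarithmic, and their gain varies with the state and the input. They leave open the extension to $n$-dimensional systems.

Their example raises a general question. The observer-predictor method is attractive because it keeps the structure of the plant and avoids distributed terms. One of its drawbacks, noted in~\cite{mc}, is the need for additional sub-predictors. When are these really needed?

Chains of sub-predictors are the standard remedy for long delays~\cite{germani,najafi,zlm,yulin}. For nonlinear plants, their length is typically taken proportional to the delay times a Lipschitz constant~\cite{akl}. For time-invariant linear plants, the theory of truncated predictors shows, by duality, that one stage suffices for every delay if no mode is exponentially unstable~\cite{linfang,zld}. There is a periodic counterpart~\cite{zhouli}. Unstable plants can be handled by act-and-wait gains, which require a clock slower than the delay~\cite{insperger,zmc}. In physics, the same predictor is known as anticipating synchronization~\cite{voss}, and its couplings have been studied with the help of unstable periodic orbits~\cite{pyragas}. We are not aware of a necessary and sufficient condition for gains that vary along general motions.

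One might expect the answer to be given by the largest Lyapunov exponent. We show that only equilibria and periodic orbits matter. The setting is a compact set of motions of a finite-dimensional $C^1$ flow, along which the linearized plant is observable, and convergence is local and uniformly exponential. Theorem~\ref{thm:main} estimates the delay horizon from both sides in terms of the unstable closed orbits, and shows that it is infinite exactly when there are none. If the closed orbits are isolated, Theorem~\ref{thm:local} reduces the problem for a given delay to finitely many of them. For autonomous $C^2$ plants, Theorem~\ref{thm:ae} shows that no limit remains if local convergence is required only along almost every motion of a nonperiodic ergodic measure.

The design uses three known ideas: the reduction of Artstein~\cite{artstein} with a low gain computed from a Gramian~\cite{kleinman,zld}, act-and-wait pulses~\cite{insperger}, and the topological towers of Bonatti and Crovisier~\cite{bc} (see also~\cite{gutman}), which allow the motion to serve as its own clock. The main task is to combine them into one continuous gain. As for the converse, it is known that the instability of a periodic system survives a \emph{fixed} delayed term when the delay is large~\cite{sieber}. We have to exclude all gains, including those that depend on the delay. We do so with an estimate for zero-free power series with gaps.

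Section~\ref{sec:problem} states the problem and the main result, and applies it to epidemic models with any number of stages. Two kinds of output injection are developed in Section~\ref{sec:pred}. They are scheduled along the motions in Section~\ref{sec:tune}, and stability is proved in Section~\ref{sec:stab}. Section~\ref{sec:obstruction} contains the converse. We close with some remarks.

\paragraph{Notation.}
The Euclidean norm is $|\cdot|$, and $|v|_G^2=v^\top Gv$ for $G>0$. The segment $\theta\mapsto e(t+\theta)$, $\theta\in[-h,0]$, is denoted by $e_t$ and carries the supremum norm $\Vert e_t\Vert$. Once an orbit $\varphi_tw$ of a flow has been fixed, we write $A(t)$ for $A(\varphi_tw)$, and likewise for other functions.

\section{Problem statement} \label{sec:problem}

Consider a plant with an input delay $h_1$ and an output delay $h_2$. After advancing the state by $h_1$, it reads
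\[
 \dot x(t)=f(x(t),u(t))\;,\quad y(t)=c(x(t-h))\;,\quad x\in\RE^n\;,
\]
with $h=h_1+h_2$ and $f,c$ of class $C^1$. The motions of interest are generated by
\[
 \dot w=g(w)\;,\quad w\in K\subset\RE^d\;,
\]
in the sense that $x$ and $u$ are continuous functions of $w$. Here $g$ is a complete $C^1$ vector field on $\RE^d$ with flow $\varphi_t$, and $K$ is a compact set with $\varphi_tK=K$ for all $t$. Appending a constant variable if necessary, we take $d\ge2$. For instance, $w$ may be the state of the plant under a smooth feedback, or the state of a reference generator.

The predictor is
\begin{equation} \label{eq:predictor}
 \dot{\hat x}(t)=f(\hat x(t),u(t))+L(w(t))\big(y(t)-c(\hat x(t-h))\big)
\end{equation}
with a continuous gain $L$. The linearized dynamics of $e=x-\hat x$ are
\begin{equation} \label{eq:error}
 \dot e(t)=A(\varphi_tw)e(t)-L(\varphi_tw)C(\varphi_{t-h}w)e(t-h)\;,
\end{equation}
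where $A=\partial f/\partial x$ and $C=\partial c/\partial x$. Components of $w$ that belong to the plant state can be replaced in $L$ by their predictions without changing~\eqref{eq:error}. From now on, $A$ and $C$ are arbitrary continuous matrix functions on $K$.

Let $\mathcal S_w(t):e_0\mapsto e_t$ be the solution operator of~\eqref{eq:error} on continuous initial functions. The delay $h$ is \emph{compensable on $K$} if, for some gain, $\sup_{w\in K}\Vert\mathcal S_w(t)\Vert$ decays exponentially. By linearized stability, \eqref{eq:predictor} then converges locally and exponentially, uniformly over the motions. The \emph{horizon} is
\[
 h^\star=\inf\{h>0 \mid h \text{ is not compensable on } K\}\;,\quad \inf\emptyset=\infty\;.
\]

Let $\Phi(t,s)$ be the transition matrix of $\dot e=A(t)e$, and put $\Phi(t)=\Phi(t,0)$. We assume throughout that $(A,C)$ is \emph{observable with window $W>0$}: for each $w\in K$ and $v\ne0$, the function $C(t)\Phi(t)v$ does not vanish identically on $[0,W]$. If the full state is measured, or if an observable pair is analytic along the motions, then every $W>0$ is a window.

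A \emph{closed orbit} $O\subset K$ is an equilibrium or a periodic orbit. Its least period is $T_O$, with $T_O=0$ for an equilibrium. Its exponent is $\lambda_O=\lim_{t\to\infty}t^{-1}\ln|\Phi(t)|$, and $O$ is called \emph{unstable} if $\lambda_O>0$. Note that this refers to $A$, which need not be the Jacobian of $g$. Define
\[
 H=\inf\left\{T_O+\frac1{\lambda_O} \;\Big|\; O\subset K \text{ is an unstable closed orbit}\right\}\;.
\]

\begin{theorem} \label{thm:main}
 There are absolute constants $c_1,c_2$ such that, for every continuous pair $(A,C)$ on $K$ that is observable with window $W$,
 \begin{equation} \label{eq:horizon}
  \frac{H}{c_1n^2d^4}-W\;\le\;h^\star\;\le\;c_2\,n\ln(2n)\,H\;.
 \end{equation}
 In particular, every delay is compensable if and only if $K$ contains no unstable closed orbit. If it contains one, the compensable delays lie in a set of finite Lebesgue measure. If it contains an unstable equilibrium, they are bounded.
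\end{theorem}

For illustration, let $\dot x=x+u$, $y(t)=x(t-h)$, follow a reference, so that $A=C=1$. For a constant reference, $h^\star=1$~\cite{hayes}. For a sinusoid of period $T\ge1$, we will see that $h^\star=T$. For the sum of two sinusoids with incommensurate frequencies, $K$ is a torus without closed orbits, and $h^\star=\infty$. The Lyapunov exponent is the same in the three cases.

Consider next an epidemic with $m=n-1$ infected stages,
\[
 \dot S=-\beta S\,r^\top z\;,\quad \dot z=Bz\;,\quad B=B_0+\beta S\,(1,0,\dots,0)^\top r^\top\;.
\]
The matrix $B_0$ is lower bidiagonal with positive subdiagonal, $r\ge0$, $r_m>0$, and $\beta>0$ is a smooth function of $(S,z)$. This includes the SIR and SEIR models. Following~\cite{mc}, take $x=(S,\ln z_1,\dots,\ln z_m)$ and $c(x)=\ln z_m$. Let $w$ consist of $S$, $z_m$ and the ratios $z_j/z_m$, $j<m$. Both $g$ and $A$ extend smoothly to $z_m=0$. Let $K$ be any compact invariant set on which $z_m\ge0$, while $S$ and the ratios are positive.

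If the error in $\ln z_m$ vanishes on an interval, so do those in $\ln z_{m-1},\dots,\ln z_1$ and $S$, in this order. Hence every $W$ is a window. Since $S$ decreases when $z_m>0$, a closed orbit has $z=0$, and $B$ is constant and irreducible on it. By the Perron--Frobenius theorem, the ratios are those of the dominant eigenvector of $B$. If $\mu$ is the dominant eigenvalue, the eigenvalues of $A$ are zero and those of $B-\mu I$. Thus $H=\infty$, and one predictor suffices for every delay and any number of stages. In the coordinates $(S,z)$, on the contrary, a disease-free equilibrium with $\mu>0$ is unstable and makes the horizon finite. This explains the role of the logarithm.

\section{Observer-based predictor} \label{sec:pred}

Stability can be checked one motion at a time.

\begin{lemma} \label{lem:pointwise}
 Suppose that for each $w\in K$ there is $t>0$ with $\Vert\mathcal S_w(t)\Vert<1$. Then $L$ compensates $h$ on $K$, and so does every gain close enough to $L$.
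\end{lemma}

\begin{proof}
 By Gronwall's inequality, $\mathcal S_w(t)$ is norm-continuous in $(w,L)$ for fixed $t$, and bounded for bounded $t$. By compactness, there are finitely many $t_i>0$ and $q<1$ with $\min_i\Vert\mathcal S_w(t_i)\Vert<q$ for all $w$. This persists for nearby gains. Concatenating such intervals gives exponential decay.
\end{proof}

In particular, the gain can always be taken smooth. It is convenient to index it by the time of the measurement,
\[
 L(t+h)=\Phi(t+h,t)M(t)\;.
\]
This is a bijection between continuous functions $L$ and $M$ on $K$, and we also call $M$ the gain. With $\xi=\Phi(t)^{-1}e$, equation~\eqref{eq:error} becomes
\begin{equation} \label{eq:xi}
 \dot\xi(t+h)=-\Phi(t)^{-1}M(t)C(t)\Phi(t)\xi(t)\;.
\end{equation}

\subsection{Low-gain injection}

For $\gamma>0$ and $m\ge W$, define
\[
 G_m(t)=\int_{t-m}^te^{-2\gamma(t-s)}\Phi(s,t)^\top C(s)^\top C(s)\Phi(s,t)\,\rd s\;,\quad k_m=\tr(CG_m^{-1}C^\top)\;.
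\]
These are continuous functions on $K$. We have $G_m>0$ by observability, and $k_m$ is nonincreasing in $m$. Differentiation gives
\begin{equation} \label{eq:G}
 \dot G_m+A^\top G_m+G_mA\le-2\gamma G_m+C^\top C\;.
\end{equation}

\begin{lemma} \label{lem:trace}
 If $w$ lies on a closed orbit $O$ and $\varphi_\tau w=w$ with $\tau>0$, then
 \[
  \lim_{m\to\infty}\int_0^\tau k_m\,\rd t\le2n\tau\left(\gamma+\max\{\lambda_O,0\}\right)\;.
 \]
\end{lemma}

\begin{proof}
 Let the columns of $X$ be a basis of the subspace $E$ on which $v^\top G_m(0)v$ is bounded in $m$. By periodicity, $\Phi(\tau)X=X\Lambda$ for a matrix $\Lambda$ of spectral radius at most $e^{\lambda_O\tau}$. Put
 \[
  \Gamma(t)=\int_{-\infty}^te^{2\gamma s}X^\top\Phi(s)^\top C(s)^\top C(s)\Phi(s)X\,\rd s\;.
 \]
 The inverses of an increasing family of positive definite forms converge to the inverse of the limit form, taken on the subspace where that form is finite~\cite{simon}. Thus $G_m(t)^{-1}\to e^{2\gamma t}\Phi(t)X\Gamma(t)^{-1}X^\top\Phi(t)^\top$, and $k_m$ decreases to $\frac{\rd}{\rd t}\ln\det\Gamma$ (to zero if $E=\{0\}$). Since $\Gamma(\tau)=e^{2\gamma\tau}\Lambda^\top\Gamma(0)\Lambda$, the integrals tend to $2\gamma\tau\dim E+2\ln|\det\Lambda|$.
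\end{proof}

The next estimate allows the injection to be interrupted. We fix $m$ and drop it from the notation.

\begin{lemma} \label{lem:low}
 Let $M=\rho\,G^{-1}C^\top$ with $\rho:K\to[0,1]$ continuous, and let $4\gamma h\le1$. If $\int_{t-h}^tk\le1/2$ for all $t\ge0$ along the orbit of $w$, then
 \[
  \Vert\mathcal S_w(t)\Vert^2\le\mathrm{const}\cdot e^{-a(t)}\;,\quad a(t)=\int_0^t\big(2\gamma-(1-\rho)k\big)\,\rd s\;.
 \]
\end{lemma}

\begin{proof}
 Put $\nu=Ce$ and
 \[
  \bar e(t)=e(t)-\int_{t-h}^t\Phi(t,s)M(s)\nu(s)\,\rd s\;,\quad V=|\bar e|_G^2\;,\quad \mathcal I(t)=\int_{t-h}^t\rho|\nu|^2\,\rd s\;.
 \]
 Then $\dot{\bar e}=A\bar e-M\nu$. Note that $|Cv|^2\le k|v|_G^2$ and $|G^{-1}C^\top\nu|_G^2\le k|\nu|^2$. By~\eqref{eq:G}, $|\Phi(t,s)v|^2_{G(t)}\le e^{1/2}|v|^2_{G(s)}$ for $t-h\le s\le t$. The Cauchy--Schwarz inequality therefore gives
 \[
  |e-\bar e|_G^2\le\tfrac12e^{1/2}\,\mathcal I\le\mathcal I\;.
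 \]
 Using~\eqref{eq:G} again,
 \begin{align*}
  \dot V&\le-2\gamma V+|C\bar e|^2-2\rho\,\nu^\top C\bar e\\
  &=-2\gamma V+(1-\rho)|C\bar e|^2+\rho|C(e-\bar e)|^2-\rho|\nu|^2\;\le\;-\dot aV+k\mathcal I-\rho|\nu|^2\;.
 \end{align*}
 Since $a$ increases by at most $1/2$ over a time $h$, Fubini's theorem yields
 \[
  \int_0^te^ak\,\mathcal I\,\rd s\le\tfrac12e^{1/2}\int_{-h}^te^a\rho|\nu|^2\,\rd s\;.
 \]
 As $\frac12e^{1/2}<1$, both $e^aV$ and $\int_{-h}^te^a\rho|\nu|^2$ are bounded by a constant times $\Vert e_0\Vert^2$. The claim follows from $|e|_G^2\le2V+2\mathcal I$ and the boundedness of $\dot a$.
\end{proof}

\subsection{Pulses}

The second injection multiplies the error by a scalar. A pulse applied at partial strength will therefore be harmless.

\begin{lemma} \label{lem:pulse}
 Each $w_0\in K$ has a neighborhood $\mathcal U$ and a continuous function $M_*(q,t)$ on $\mathcal U\times\RE$, vanishing for $t\notin(0,W)$, with the following property. Suppose that $M(t)=\theta M_*(q,t)$ for $-h\le t\le h+W$ along the orbit of $q\in\mathcal U$, with $\theta$ constant. Then every solution of~\eqref{eq:error} along this orbit satisfies
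 \[
  e(t)=(1-\theta)\Phi(t)e(0)\;,\quad h+W\le t\le2h+W\;.
 \]
\end{lemma}

\begin{proof}
 By observability at $w_0$, there are times $s_1,\dots,s_n\in(0,W)$ and vectors $\eta_i$ for which the rows $\eta_i^\top C(s_i)\Phi(s_i)$ are independent. After a small perturbation, the $2n$ numbers $s_i$, $s_i+h$ are distinct. Take intervals $I_i\subset(0,W)$ around $s_i$ such that all the $I_i$ and $I_i+h$ are disjoint, and smooth $\psi_i\ge0$ with support in $I_i$ and unit integral. If the intervals and $\mathcal U$ are small, the rows $\int\psi_i\eta_i^\top C\Phi\,\rd t$ are independent for all $q\in\mathcal U$. Let $b_i(q)$ be the dual basis, and set
 \[
  M_*(q,t)=\Phi(t)\sum_i\psi_i(t)\,b_i(q)\,\eta_i^\top\;.
 \]
 By~\eqref{eq:xi}, on $[0,2h+W]$ the vector $\xi$ moves only during the intervals $I_i+h$, and then in the direction $b_i$. On $I_i$ it is constant, and its coordinate along $b_i$ is still that of $\xi(0)$. The increment over $I_i+h$ thus removes the fraction $\theta$ of this coordinate. After all $n$ increments, $\xi=(1-\theta)\xi(0)$.
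\end{proof}

\section{Tuning the predictor gains} \label{sec:tune}

A pulse will be triggered whenever the motion crosses one of finitely many surfaces. A \emph{section} is a $C^1$-embedded closed $(d-1)$-cube transverse to $g$. Its interior and boundary are those of the cube. A set $\Sigma$ is \emph{$R$-separated} if $\varphi_t\Sigma\cap\Sigma=\emptyset$ for $0<t\le R$.

Let $P_T$ be the union of the closed orbits in $K$ with $T_O\le T$. It is compact, since it consists of the $w\in K$ with $\varphi_\tau w=w$ for some $\tau\in[T/2,T]$. The following lemma adapts the tower construction of~\cite{bc} to flows.

\begin{lemma} \label{lem:sections}
 Let $R>0$ and $T=3d^2R$, let $Z\subset K\setminus P_T$ be compact, and fix an open cover of $\RE^d$. There are finitely many disjoint sections, each $T$-separated and contained in a member of the cover, whose union is $R$-separated and whose interiors meet the forward orbit of every point of $Z$.
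\end{lemma}

\begin{proof}
 A small flat section through a point of $K\setminus P_T$ is $T$-separated. By compactness, there are finitely many such sections $\Pi_j$, with compact subsets $\Pi_j'$ of their interiors, such that every forward orbit from $Z$ meets some $\Pi_j'$. We treat the $\Pi_j'$ in turn. Suppose that we have a family with the required disjointness, separation and size, whose interiors meet the forward orbits from $\Pi_i'$ for $i<j$. Each of its members has the form $\varphi_t(Q)$, with $Q$ a cube in the interior of some $\Pi_i$.

 These properties persist when the cubes are slightly enlarged. We enlarge them so that no orbit through $\Pi_j$ meets the boundaries of $d$ distinct members. Almost every choice of side lengths achieves this. Indeed, the crossing points are given by countably many local $C^1$ functions on $\Pi_j$. The forbidden $d$-tuples of side lengths thus lie in countably many Lipschitz images of subsets of $\RE^{d-1}$.

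 Let $Y$ be the compact set of $q\in\Pi_j'$ whose orbit meets no interior during $[0,T]$. Such an orbit meets the family at most $d-1$ times during $[0,T]$. Divide $[0,T]$ into $d^2$ intervals of length $3R$, and label their midpoints $t_{ab}$, $1\le a,b\le d$. For each $q\in Y$ and each $a$, there is $b$ such that the orbit of $q$ misses the family during $[t_{ab}-R,t_{ab}+R]$. The same $b$ works near $q$.

 The space $\RE^{d-1}$ is covered by the interiors of arbitrarily small closed cubes that fall into $d$ classes, the cubes of each class being disjoint. To see this, shrink the cubes of a fine grid slightly and take $d$ translates along the diagonal, so that each coordinate of a point falls into a gap for at most one translate. For each cube $Q$ of class $a$ that meets $Y$, choose a $b$ valid on all of $Q$, and add $\varphi_{t_{ab}}(Q)$ to the family. For a fine enough grid, the new sections lie in members of the cover.

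 No orbit joins a new section to an old one in time $R$ or less. Suppose that $\varphi_{t_{ab}+s}q=\varphi_{t_{a'b'}}q'$ with $q\in Q$, $q'\in Q'$ and $|s|\le R$. Since $\Pi_j$ is $T$-separated, $q=q'$ and $t_{ab}+s=t_{a'b'}$. Hence $a=a'$, $s=0$ and $Q=Q'$. This completes the induction.
\end{proof}

We now insert pulses into an arbitrary gain $M_0$. They are placed where interrupting $M_0$ costs little, as measured by a function $k$.

\begin{prop} \label{prop:schedule}
 Let $J\ge1$ be an integer, $R=4J(h+W)$ and $T=3d^2R$. Let $Z\subset K\setminus P_T$ be compact and $k:K\to[0,\infty)$ continuous. There are a continuous $\rho:K\to[0,1]$ and a gain $M_1$, with $\rho=1$ and $M_1=0$ on $P_T$, such that the following holds for every gain $M_0$ and every $w\in K$. Here $\mathcal S$ and $\tilde{\mathcal S}$ are the solution operators for $\rho M_0+M_1$ and $\rho M_0$, respectively.
 \begin{enumerate}
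  \item[(a)] If the forward orbit of $w$ meets $Z$, then $\mathcal S_w(t)=0$ for large $t$.
  \item[(b)] For some $w'=\varphi_{t_0}w$ with $t_0\ge h$, there are arbitrarily large $t$ with $\Vert\mathcal S_{w'}(t)\Vert\le\Vert\tilde{\mathcal S}_{w'}(t)\Vert$.
  \item[(c)] If $\int_t^{t+R}k\le1/2$ for all $t\ge0$, then $\int_0^t(1-\rho)k\le t/(JR)+2$.
 \end{enumerate}
\end{prop}

\begin{proof}
 Put $\ell=h+W$ and divide $[0,R]$ into $J$ intervals of length $4\ell$. For $w_0\in K$, let $s$ be the midpoint of one on which the integral of $k$ is smallest. For all $q\in K$ near $w_0$, the point $\varphi_sq$ lies in one neighborhood given by Lemma~\ref{lem:pulse}, and along the orbit of $q$,
 \begin{equation} \label{eq:light}
  \int_{s-2\ell}^{s+2\ell}k<\frac1J\left(\int_0^Rk+\frac12\right)\;.
 \end{equation}
 These neighborhoods of the points $w_0$, together with $\RE^d\setminus K$, form an open cover. Let $\Sigma_i$ be the sections of Lemma~\ref{lem:sections} that meet $K$, and $s_i$ the associated midpoints. The \emph{boxes} $\varphi_{[0,R]}\Sigma_i$ are embedded, disjoint, and disjoint from $P_T$.

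 Choose continuous $\theta_i,\chi_i:\Sigma_i\to[0,1]$ with support in the interior, such that $\chi_i=1$ on the support of $\theta_i$. Since $Z$ is compact, we can require every forward orbit from $Z$ to meet some set $\{\theta_i=1\}$. Let $\psi:\RE\to[0,1]$ be continuous, supported in $(-2\ell,2\ell)$ and equal to one on $[-\ell,\ell]$. For $q\in\Sigma_i\cap K$ and $t\in[0,R]$, set
 \[
  \rho(\varphi_tq)=1-\chi_i(q)\psi(t-s_i)\;,\quad M_1(\varphi_tq)=\theta_i(q)M_*(\varphi_{s_i}q,t-s_i)\;.
 \]
 Outside the boxes, set $\rho=1$ and $M_1=0$. Both functions are continuous.

 Suppose that an orbit enters a box at $q$ with $\theta_i(q)>0$, and count time from the entry. Then $\rho=0$ on $[s_i-\ell,s_i+\ell]$. The two error equations coincide up to time $s_i$. By Lemma~\ref{lem:pulse}, at time $s_i+2h+W<R$ the segment obtained with pulses is $1-\theta_i(q)$ times the one obtained without them. From then until the next box, the equations coincide again. Taking $\theta_i(q)=1$ gives (a). Taking $w'$ and the final point outside the boxes gives (b).

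 Under the hypothesis of (c), each box entered during $[0,t]$ contributes at most $1/J$ to the integral, by~\eqref{eq:light}. There are at most $t/R+1$ of them. A box entered before time zero contributes at most $1/2$.
\end{proof}

\section{Stability of the predictor} \label{sec:stab}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
 Set
 \[
  J=54nd^2\;,\quad R=4J(h+W)\;,\quad T=3d^2R\;,\quad\gamma=\frac1{18nT}=\frac1{JR}\;.
 \]
 Then $T+1/\gamma\le c_1n^2d^4(h+W)$ with $c_1=12312$. It suffices to show that $h$ is compensable if $T+1/\gamma\le H$. In that case, every closed orbit in $P_T$ has $\lambda_O\le\gamma$.

 Each $w\in P_T$ has a period in $[T,2T]$, so Lemma~\ref{lem:trace} gives
 \[
  \lim_{m\to\infty}\int_0^Tk_m\le8nT\gamma<\frac12\;.
 \]
 The open sets $\{w\in K\mid\int_0^Tk_m<1/2\}$ increase with $m$, so one of them contains $P_T$. Fix that $m$, and let $Z$ be the complement of the set in $K$. Apply Proposition~\ref{prop:schedule} with $k=k_m$ and $M_0=G_m^{-1}C^\top$.

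 If the forward orbit of $w$ meets $Z$, then $\mathcal S_w(t)=0$ for large $t$. Otherwise, $\int_t^{t+T}k<1/2$ for all $t\ge0$. Lemma~\ref{lem:low} then applies at the point $w'$ of (b), and (c) gives $a(t)\ge\gamma t-\mathrm{const}$. Hence $\Vert\tilde{\mathcal S}_{w'}(t)\Vert\to0$, and $\liminf_{t\to\infty}\Vert\mathcal S_w(t)\Vert=0$ by (b). Lemma~\ref{lem:pointwise} completes the proof.
\end{proof}

A closed orbit is \emph{isolated} if it has a neighborhood in $K$ that contains no other complete orbit. Hyperbolic closed orbits of $g$ are isolated. Under this condition there is an exact criterion for each delay, and the constants improve.

\begin{theorem} \label{thm:local}
 Let $(A,C)$ be observable with window $W$, and let all closed orbits in $K$ be isolated. Then $h$ is compensable on $K$ if and only if it is compensable on each of the finitely many closed orbits with $T_O\le h+W$. Moreover,
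 \[
  h^\star\ge\frac H{8n+1}-W\;,\quad\text{and}\quad h^\star\ge\frac H2\quad\text{if } C=I\;.
 \]
\end{theorem}

\begin{proof}
 Necessity is clear. For sufficiency, let $J=1$, with $R$ and $T$ as in Proposition~\ref{prop:schedule}. Infinitely many orbits in $P_T$ would accumulate on one of them, so there are finitely many. If $T_O>h+W$, then $h$ is compensable on $O$: apply Lemma~\ref{lem:pulse} with $\theta=1$ once per period. Thus some gain $M_0$ compensates $h$ on $P_T$, and we extend it continuously to $K$.

 Take an open neighborhood of $P_T$ in $K$ whose closure contains no other complete orbit, and let $Z$ be its complement. Apply Proposition~\ref{prop:schedule} with $k=0$. If the forward orbit of $w$ meets $Z$, then $\mathcal S_w(t)=0$ for large $t$. Otherwise it converges to $P_T$, where the gain equals $M_0$. For some $t_1$ we have $\Vert\mathcal S_q(t_1)\Vert<1/2$ on $P_T$, and hence near $P_T$. Thus $\Vert\mathcal S_w(t)\Vert\to0$, and Lemma~\ref{lem:pointwise} applies.

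 By Lemmas~\ref{lem:trace} and~\ref{lem:low}, with $\rho=1$, $\gamma$ small and $m$ large, $h$ is compensable on $O$ whenever $4n(h+T_O)\lambda_O<1$. This holds for all $O$ with $T_O\le h+W$ if $(8n+1)(h+W)<H$.

 Finally, let $C=I$ and $h<H/2$, and choose $W<H/2-h$. The orbits with $T_O\le h+W$ have $\lambda_Oh<1$. For $M=\exp(-1)h^{-1}I$, equation~\eqref{eq:xi} is autonomous, and its rightmost characteristic root is $-1/h$. This gain therefore compensates $h$ on each of them.
\end{proof}

For a chaotic plant, the horizon reflects the demand that convergence be uniform. Along typical motions there is no horizon.

\begin{theorem} \label{thm:ae}
 Consider $\dot x=f(x)$ with $f,c\in C^2$, $w=x$, and a linearization that is observable on $K$. Let $\mu$ be an ergodic invariant probability measure on $K$ that is not carried by a closed orbit. For every $h$ there is a $C^1$ gain $L(\hat x)$ such that, for $\mu$-almost every motion, all sufficiently small initial prediction errors tend to zero faster than any exponential.
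\end{theorem}

\begin{proof}
 Put $R=2h+W$. By ergodicity, $\mu(P_R)=0$. Hence there is a small $R$-separated section through a point of the support of $\mu$. Use only the pulses of Lemma~\ref{lem:pulse} issued from this section, with a smooth weight $\theta$ that is supported in its interior and equals one near that point. The formula for $M_*$ defines a $C^1$ gain on $\RE^n$.

 By Birkhoff's theorem, almost every motion crosses $\{\theta=1\}$ at times $t_1<t_2<\cdots$ with $t_j=O(j)$. The linearized solution operator from $t_j$ to $t_{j+1}$ is zero, and the nonlinear remainder is quadratic. By Gronwall's inequality, there is $b>0$ such that $\Vert e_{t_j}\Vert\le e^{-bj}$ implies
 \[
  \sup_{t_j\le t\le t_{j+1}}\Vert e_t\Vert\le e^{bj}\Vert e_{t_j}\Vert\;,\quad\Vert e_{t_{j+1}}\Vert\le e^{bj}\Vert e_{t_j}\Vert^2\;.
 \]
 Put $\delta_j=e^{b(j+1)}\Vert e_{t_j}\Vert$. If $\delta_1<1$, then $\delta_{j+1}\le\delta_j^2$ for all $j$, and the claim follows.
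\end{proof}

\section{On the effect of unstable closed orbits} \label{sec:obstruction}

Along a closed orbit, the gain is forced to repeat itself. Let us return to the scalar example with a reference of period $T\ge1$. Every $h<T$ is compensable, by Lemma~\ref{lem:pulse}. For $h=T$, let $\bar L$ be the mean of the gain. Each root of $s-1+\bar Le^{-sT}$ gives a solution with $e(t+T)=e^{sT}e(t)$, and one of the roots has nonnegative real part~\cite{hayes}. Hence $h^\star=T$.

For a general delay, periodicity shows up as gaps in the Taylor series of a characteristic function.

\begin{lemma} \label{lem:fredholm}
 Let $A(t)$ and $B(t)$ be continuous $1$-periodic $n\times n$ matrices, and let $\Lambda=\Phi(1)$. Suppose that $\dot e(t)=A(t)e(t)-B(t)e(t-\alpha)$ is exponentially stable. Then there is an entire function $F=\sum_{j\ge0}F_j$ without zeros in $|\zeta|\le1$, where $F_0(\zeta)=\det(I-\zeta\Lambda)$ and each $F_j$ is a polynomial whose exponents lie in $[j\alpha,j\alpha+n]$.
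\end{lemma}

\begin{proof}
 For $v\in\mathbb C^n$ and a function $b$ on $[0,1)$, put $e(t)=\Phi(t)v+\int_0^t\Phi(t,s)b(s)\,\rd s$. With $l(t)=\lceil\alpha-t\rceil$, consider the equations
 \[
  v=\zeta e(1)\;,\quad b(t)=-\varepsilon\,\zeta^{l(t)}B(t)\,e(t-\alpha+l(t))\;.
 \]
 They form a homogeneous Fredholm equation on $n$ points and $n$ copies of $[0,1)$. Its kernel is bounded, piecewise continuous, and polynomial in $(\zeta,\varepsilon)$. The Fredholm determinant is therefore entire in $(\zeta,\varepsilon)$, and vanishes exactly when there is a nontrivial solution~\cite{fredholm}. Write it as $\sum_j\varepsilon^jF_j(\zeta)$. Clearly $F_0=\det(I-\zeta\Lambda)$ and $F(0)=1$. A zero of $F$ with $0<|\zeta|\le1$ would give a nonzero solution of the delay equation with $e(t+1)=\zeta^{-1}e(t)$, which is impossible.

 In the Fredholm series, $F_j$ is an integral of determinants of order $n+j$ with upper left block $I-\zeta\Lambda$. It is thus a polynomial. Taking the Schur complement, which amounts to eliminating $v$, each determinant equals $\det(I-\zeta\Lambda)$ times a determinant of order $j$. The $(a,a')$ element of the latter is an entry of $B(t_a)\Gamma_\zeta(t_a-\alpha,t_{a'})$, where $\Gamma_\zeta$ is the Green function of $\rd/\rd t-A$ for the condition $e(t)=\zeta e(t+1)$. It is rational in $\zeta$, with the expansions
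 \[
  \Gamma_\zeta(t,s)=\sum_{l>s-t}\zeta^l\Phi(t,s-l)\quad\text{near }0\;,\qquad
  \Gamma_\zeta(t,s)=-\sum_{l\le s-t}\zeta^l\Phi(t,s-l)\quad\text{near }\infty\;.
 \]
 The $(a,a')$ element is therefore $O(|\zeta|^{\alpha+t_{a'}-t_a})$ both at zero and at infinity. The differences $t_{a'}-t_a$ add up to zero along any permutation. Hence $F_j$ is $O(|\zeta|^{j\alpha})$ at zero and $O(|\zeta|^{j\alpha+n})$ at infinity.
\end{proof}

The next estimate assumes no bound on $F$. This is what allows us to treat arbitrary gains.

\begin{lemma} \label{lem:gaps}
 There is an absolute constant $c_0\ge1$ with the following property. Let $\alpha\ge c_0n$, and suppose that for some $b>0$,
 \begin{equation} \label{eq:dioph}
  \dist(p/\alpha,\mathbb Z)\ge b/p^2\;,\quad p=1,2,\dots
 \end{equation}
 Let $F=\sum_la_l\zeta^l$ be entire, with $F(0)=1$, no zeros in $|\zeta|\le1$, and all exponents in $\bigcup_{j\ge0}[j\alpha,j\alpha+n]$. Then the $l$th Taylor coefficient of $\ln F$ has modulus at most $c_0l^2/b$.
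\end{lemma}

\begin{proof}
 We may assume that $F\not\equiv1$. The function
 \[
  \Psi(\sigma,\vartheta)=\ln\big|F\big(e^{2\pi(-\sigma+i\vartheta)}\big)\big|\;,\quad\sigma\ge0\;,\quad\vartheta\in\RE/\mathbb Z\;,
 \]
 is harmonic, has mean zero in $\vartheta$, and decays exponentially in $\sigma$. Let $\sigma^2\Psi$ attain its maximum at $(s,\vartheta_0)$, and put $U=\Psi(s,\vartheta_0)>0$. Then $\Psi\le4U$ for $\sigma\ge s/2$, and $\Psi\le U/4$ for $\sigma=2s$. We will bound $s^2U$.

 \emph{Step 1: $\Psi(s,\cdot)\le U/2$ on a fixed portion of the circle.} Let $X=\{\vartheta\mid\Psi(s,\vartheta)\le0.4\,U\}$, and let $X_r$ be its closed $r$-neighborhood. The function $v=4U-\Psi$ is nonnegative for $\sigma\ge s/2$ and has mean $4U$. With $\mathcal P_s$ the Poisson kernel of the half-plane,
 \[
  0.15\,U\le0.4\,U-\Psi(2s,\vartheta)\le\big(\mathcal P_s*(v(s,\cdot)1_X)\big)(\vartheta)\;.
 \]
 For $\vartheta\notin X_{40s}$, only the part of $\mathcal P_s$ outside $[-40s,40s]$ contributes, and its mass is at most $1/(20\pi)$. Integrating over these $\vartheta$ gives $0.15(1-|X_{40s}|)\le1/(5\pi)$, so $|X_{40s}|\ge1/2$.

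 Now $|X_r|$ is $|X|$ plus the sum of $\min\{\text{length},2r\}$ over the gaps of $X$, so it is concave in $r$. Hence $Y=X_{s/200}$ has measure at least $1/16000$. Harnack's inequality in discs of radius $s/2$ gives $v(s,\cdot)\ge3.6\,U\cdot99/101>3.5\,U$ on $Y$. Thus $\Psi(s,\cdot)\le U/2$ on $Y$. In particular, $\vartheta_0\notin Y$. The components of $Y$ are therefore arcs of length at least $s/100$, and $s<100$.

 \emph{Step 2: the rotation by $1/\alpha$ visits $Y$ often.} Let $Q=\lceil10^6/(bs^2)\rceil$. By Dirichlet's theorem, there are coprime $p,q$ with $1\le p\le Q$ and $|p/\alpha-q|<1/Q$. By~\eqref{eq:dioph}, $p\ge1000/s$. The points $\vartheta_0+j/\alpha$, $1\le j\le p$, lie within $1/p$ of the $p$ equally spaced points $\vartheta_0+jq/p$. An arc of length $r\ge10/p$ thus contains at least $pr-3\ge pr/2$ of them. Consequently, the set
 \[
  \mathcal J=\{1\le j\le p\mid\vartheta_0+j/\alpha\in Y\}
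 \]
 has $N\ge p/32000$ elements.

 \emph{Step 3: interpolation.} Let $\zeta_0=e^{2\pi(-s+i\vartheta_0)}$ and $\delta=n/\alpha\le1/c_0$. If $a_l\ne0$, the fractional part $\{l/\alpha\}$ lies in $[0,\delta]$. Therefore
 \[
  \phi(t)=\sum_la_l\zeta_0^l\,e^{2\pi i\{l/\alpha\}t}
 \]
 is bounded on $\RE$ and has exponential type at most $2\pi\delta$. For integer $j$, $\phi(j)=F(\zeta_0e^{2\pi ij/\alpha})$. Thus $|\phi|\le|\phi(0)|=e^U$ on $\mathbb Z$, and $|\phi|\le e^{U/2}$ on $\mathcal J$. Bernstein's inequality, $\sup_\RE|\phi'|\le2\pi\delta\sup_\RE|\phi|$, gives $\sup_\RE|\phi|\le2e^U$ for $c_0\ge2\pi$. Hence $|\phi(t)|\le2e^{U+2\pi\delta|t|}$ on $\mathbb C$~\cite[Chs. 6 and 11]{boas}. By the residue theorem,
 \[
  \phi(0)=\sum_{j\in\mathcal J}\phi(j)\prod_{j'\in\mathcal J\setminus\{j\}}\frac{j'}{j'-j}
  +\frac1{2\pi i}\oint_{|t|=21p}\frac{\phi(t)}t\prod_{j\in\mathcal J}\frac j{j-t}\,\rd t\;.
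 \]
 The sum has modulus at most
 \[
  e^{U/2}\sum_{r=1}^N\frac{p^{N-1}}{(r-1)!\,(N-r)!}=e^{U/2}\frac{(2p)^{N-1}}{(N-1)!}\le e^{U/2+2p}\;.
 \]
 The last term has modulus at most $2e^{U+42\pi\delta p}20^{-N}$. For $c_0$ large enough, $42\pi\delta p\le N\ln2$, and this is at most $e^U/5$. It follows that $U\le4p+1\le5Q$.

 Since $s<100$ and $b\le1/2$, we obtain $s^2U\le c'/b$ with $c'$ absolute. Thus $\Psi(\sigma,\cdot)\le c'/(b\sigma^2)$ for every $\sigma>0$. By Carath\'eodory's inequality, the $l$th coefficient of $\ln F$ has modulus at most $2e^{2\pi l\sigma}\max\Psi(\sigma,\cdot)$. Take $\sigma=1/l$ and enlarge $c_0$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
 Let $O$ be an unstable closed orbit, and let $\tau>0$ be any period of $O$. For an equilibrium, $\tau$ is arbitrary. Suppose that $h=\alpha\tau$ is compensable, where $\alpha\ge c_0n$ satisfies~\eqref{eq:dioph}. Rescale time by $\tau$ and apply Lemmas~\ref{lem:fredholm} and~\ref{lem:gaps}. For $1\le l<\alpha$, the $l$th coefficient of $\ln F$ is that of $\ln F_0$, namely $-\tr\Lambda^l/l$. Hence
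 \[
  |\tr\Lambda^l|\le D=c_0\alpha^3/b\;,\quad1\le l<\alpha\;.
 \]
 Let $j=\lfloor\alpha/n\rfloor$. Then $j\ge\alpha/(2n)$, and $jn<\alpha$ because $\alpha$ is irrational. The first $n$ power sums of the eigenvalues of $\Lambda^j$ are thus bounded by $D$. By Newton's identities, their $l$th elementary symmetric function is bounded by $D^l$. The spectral radius $e^{\lambda_O\tau j}$ is therefore at most $2D$, which gives
 \begin{equation} \label{eq:obstruction}
  \lambda_Oh\le2n\ln\big(2c_0\alpha^3/b\big)\;.
 \end{equation}

 First take $\alpha=\lceil c_0n\rceil\sqrt2$. For integers $p\ge1$ and $q$, we have $|p^2-q^2\alpha^2|\ge1$. This yields~\eqref{eq:dioph} with $b=1/(3\alpha^2)$. The right-hand side of~\eqref{eq:obstruction} is then a number $E_n=O(n\ln(2n))$. For an equilibrium, no $h>E_n/\lambda_O$ is compensable. For a periodic orbit, take the least period $\tau$ with $\lambda_O\alpha\tau>E_n$. In both cases,
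 \[
  h^\star\le\alpha T_O+E_n/\lambda_O\;.
 \]
 The infimum over $O$ gives the upper bound in~\eqref{eq:horizon}.

 Now let $\tau=T_O>0$. For a large integer $m$, put $b_m=3c_0(m+1)^3e^{-\lambda_O\tau m/(2n)}$. If $\alpha\in[m,m+1]$ and $\alpha\tau$ is compensable, then~\eqref{eq:obstruction} shows that~\eqref{eq:dioph} fails for $b=b_m$. The values of $1/\alpha\in(0,1)$ for which it fails have measure at most $\sum_p2b_m/p^2\le4b_m$. The corresponding $\alpha\in[m,m+1]$ have measure at most $4(m+1)^2b_m$, which is summable in $m$.
\end{proof}

\section{Conclusions}

For an observable linearization along a compact set of finite-dimensional $C^1$ motions, sub-predictors are needed only because of unstable equilibria and unstable periodic orbits. Each such orbit limits the horizon to its period plus its $e$-folding time, up to a factor that depends on the dimension. Away from closed orbits, the motion can time the output injection, and exponential instability imposes no limit. The logarithmic coordinates of~\cite{mc} remove the instability of the only closed orbits of the SIR model, and they do the same for any number of stages.

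The results are local, and the constants have not been optimized. The gains may be exponentially large in the delay, and we have not estimated the domain of attraction or the sensitivity to noise. Discontinuous feedback laws, such as the time-optimal law used in~\cite{mc}, are not covered. We do not know whether observability can be weakened to detectability, or whether an unstable periodic orbit excludes all large delays, including the exceptional set of finite measure left by our proof.

\begin{thebibliography}{99}

\bibitem{akl} T. Ahmed-Ali, I. Karafyllis, and F. Lamnabhi-Lagarrigue. Global exponential sampled-data observers for nonlinear systems with delayed measurements. arXiv:1207.1061, 2012.

\bibitem{artstein} Z. Artstein. Linear systems with delayed controls: a reduction. \emph{IEEE Trans. Automat. Control}, 27, 1982.

\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.

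\bibitem{bc} C. Bonatti and S. Crovisier. R\'ecurrence et g\'en\'ericit\'e. \emph{Invent. Math.}, 158, 2004.

\bibitem{fredholm} I. Fredholm. Sur une classe d'\'equations fonctionnelles. \emph{Acta Math.}, 27, 1903.

\bibitem{germani} A. Germani, C. Manes, and P. Pepe. A new approach to state observation of nonlinear systems with delayed output. \emph{IEEE Trans. Automat. Control}, 47, 2002.

\bibitem{gutman} Y. Gutman. Mean dimension and Jaworski-type theorems. \emph{Proc. London Math. Soc.}, 111, 2015.

\bibitem{hayes} N. D. Hayes. Roots of the transcendental equation associated with a certain difference-differential equation. \emph{J. London Math. Soc.}, 25, 1950.

\bibitem{insperger} T. Insperger. Act-and-wait concept for continuous-time control systems with feedback delay. \emph{IEEE Trans. Control Syst. Technol.}, 14, 2006.

\bibitem{kleinman} D. L. Kleinman. An easy way to stabilize a linear constant system. \emph{IEEE Trans. Automat. Control}, 15, 1970.

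\bibitem{linfang} Z. Lin and H. Fang. On asymptotic stabilizability of linear systems with delayed input. \emph{IEEE Trans. Automat. Control}, 52, 2007.

\bibitem{mc} S. Mondi\'e and F. Casta\~nos. Observer-based predictor for a SIR model with delays. arXiv:2010.12106, 2020.

\bibitem{najafi} M. Najafi, S. Hosseinnia, F. Sheikholeslam, and M. Karimadini. Closed-loop control of dead time systems via sequential sub-predictors. \emph{Internat. J. Control}, 86, 2013.

\bibitem{pyragas} K. Pyragas and T. Pyragien\.e. Coupling design for a long-term anticipating synchronization of chaos. \emph{Phys. Rev. E}, 78, 2008.

\bibitem{sieber} J. Sieber, M. Wolfrum, M. Lichtner, and S. Yanchuk. On the stability of periodic orbits in delay equations with large delay. \emph{Discrete Contin. Dyn. Syst.}, 33, 2013.

\bibitem{simon} B. Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. \emph{J. Funct. Anal.}, 28, 1978.

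\bibitem{voss} H. U. Voss. Anticipating chaotic synchronization. \emph{Phys. Rev. E}, 61, 2000.

\bibitem{yulin} X. Yu and W. Lin. Compensation of input/output delays for retarded systems by sequential predictors: a Lyapunov-Halanay method. arXiv:2603.12439, 2026.

\bibitem{zhouli} B. Zhou and Z.-Y. Li. Truncated predictor feedback for periodic linear systems with input delays with applications to the elliptical spacecraft rendezvous. \emph{IEEE Trans. Control Syst. Technol.}, 23, 2015.

\bibitem{zld} B. Zhou, Z. Lin, and G.-R. Duan. Truncated predictor feedback for linear systems with long time-varying input delays. \emph{Automatica}, 48, 2012.

\bibitem{zlm} B. Zhou, Q. Liu, and F. Mazenc. Stabilization of linear systems with both input and state delays by observer-predictors. \emph{Automatica}, 83, 2017.

\bibitem{zmc} B. Zhou, W. Michiels, and J. Chen. Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback. \emph{IEEE Trans. Automat. Control}, 67, 2022.

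\end{thebibliography}

\end{document}
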